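# Weak discrete gradients without sign conditions: the optimal accelerated convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ushiyama, Sato and Matsuo proved accelerated convergence rates for methods built on a weak discrete gradient whose parameters $(\alpha,\beta,\gamma)$ obey sign conditions, the weakest being $\beta+\gamma\ge0$. We remove these conditions and determine what their removal costs. Let $\Lambda$ bound the size of the parameters, let $\beta+\gamma\ge-\Delta$, and let $R$ be the initial distance to the solutions. Up to absolute constants, the best error that a deterministic method can guarantee on convex functions after $k$ steps is $2^{\Theta(\ell)}\Lambda R^2/k^2$. Here $\ell$ is the number of logarithms needed to bring $k$ down to $\sqrt{\Lambda/\Delta}$. Thus the $O(1/k^2)$ rate survives as long as $k$ is below a tower of exponentials of bounded height in $\Lambda/\Delta$, and no longer. In the strongly convex case, the modulus of the objective replaces $\beta+\gamma$ in the rate.

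## 1. Introduction

This paper asks how fast a convex function can be minimized with a weak discrete gradient that does not itself certify convexity. We first recall the known theory, then review related results and describe what is new.

### 1.1. Preliminaries and notation

#### 1.1.1. Basic concepts in optimization

Let $f\colon\mathbb R^d\to\mathbb R$ be convex, with minimum $f^\star$ attained on a set $X^\star$. For an initial point $x_0$, put $R=\operatorname{dist}(x_0,X^\star)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We say that $f$ has *quadratic growth* with modulus $\mu>0$ if
$$f(x)-f^\star\ge\tfrac\mu2\operatorname{dist}(x,X^\star)^2\quad\text{for all }x.$$
Every $\mu$-strongly convex function has this property.

For $q\in[1,\infty]$, let $\log_q^*t$ be the least number of applications of $\log_2$ that take $t$ to a value at most $q$. The usual iterated logarithm is $\log^*=\log_1^*$, and $\log_\infty^*=0$.

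#### 1.1.2. Weak discrete gradients and their convergence rates

A weak discrete gradient (weak DG) in the sense of [14] is a map with $\overline\nabla f(x,x)=\nabla f(x)$ such that $g=\overline\nabla f(y,z)$ satisfies
$$f(y)-f(x)\le\langle g,y-x\rangle+\alpha\|y-z\|^2-\beta\|z-x\|^2-\gamma\|y-x\|^2\tag{1}$$
for all $x,y,z$, where $\alpha\ge0$ and $\beta+\gamma\ge0$. The main theorems of [14] discretize accelerated gradient flows with such a map. Their rates are
$$\frac{4\alpha R^2}{k^2}\quad(\beta,\gamma\ge0),\qquad O\left(\Big(1-\sqrt{\tfrac{\beta+\gamma}{\alpha+\gamma}}\Big)^k\right)\quad(\beta+\gamma>0).\tag{2}$$

The sign conditions are restrictive. For the Gonzalez and Itoh–Abe discrete gradients, [14] verifies them only for strongly convex $f$, with $\alpha$ of order at least $L^2/\mu$. The resulting rates lose the square-root dependence on $L/\mu$.

### 1.2. Prior works

**Weak discrete gradients.** Ushiyama [13] extended the framework to nonsmooth functions and improved the exponent of the linear rate in (2) by a factor $\sqrt2$, still assuming $\beta+\gamma\ge0$. A Riemannian version is given in [16]. For forward–backward splitting, the optimal rate in distance is attained in [12]. The accelerated prox-linear method of [4] has an $O(1/k^2)$ rate under additional convexity assumptions on the composition.

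**Inexact proximal acceleration.** Güler's method [6] can be run with a linearly convergent inner solver at a logarithmic overhead [5, 9]. Monteiro and Svaiter [10] avoid this overhead by using valid approximate subgradients, which (1) does not supply when $\beta+\gamma<0$. Carmon, Jambulapati, Jin and Sidford [3] remove it by randomization, and ask whether randomization is necessary. Our upper bounds nest the scheme of [10] with the accumulative regularization of [1, 8].

**Lower bounds.** Resisting oracles and chains of coordinates are classical tools [11, 2], and we use both. Vasin and Gasnikov [15] prove lower bounds for linear-span methods whose gradients have a fixed relative error. In our setting a method can make the error as small as it likes by spending more steps, so a different argument is needed.

### 1.3. Contributions

We extend the accelerated theorems of [14] to arbitrary real parameters (Theorems 3.1 and 3.2). The loss is a factor $2^{O(\log_q^*k)}$, where $q$ measures how nearly the sign condition holds. When it holds, only an absolute constant is lost.

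The main technical result is a matching lower bound $2^{\Omega(\log_q^*k)}$ for all deterministic methods and all $q$ (Theorem 3.4). It also answers the question of [3]: randomization is necessary.

## 2. Weak discrete gradients without sign conditions

As in [13], we allow set-valued maps in order to cover nonsmooth functions.

**Definition 2.1.** Let $\Lambda>0$ and $0\le\Delta\le\Lambda$. A map $\overline\nabla f$ with $\overline\nabla f(x,x)=\partial f(x)$ is a *weak DG of class $(\Lambda,\Delta)$* if (1) holds for all $x,y,z$ and all $g\in\overline\nabla f(y,z)$, with real parameters satisfying
$$2|\alpha|+|\beta|+|\gamma|\le\Lambda,\qquad\beta+\gamma\ge-\Delta.$$
We write $q=\sqrt{\Lambda/\Delta}\in[1,\infty]$.

Every real triple belongs to some class. The following examples are verified in Appendix A. None of them needs strong convexity.

**Theorem 2.2.** *Let $f$ be convex. The following maps are weak DGs.*

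(i) *For $L$-smooth $f$, the Gonzalez discrete gradient*
$$\nabla f(\tfrac{y+z}2)+\frac{f(y)-f(z)-\langle\nabla f(\frac{y+z}2),y-z\rangle}{\|y-z\|^2}(y-z),$$
*with $(\alpha,\beta,\gamma)=(5L/16,\,0,\,-5L/16)$.*

(ii) *For $L$-smooth $f$, the Itoh–Abe discrete gradient, whose $i$-th component is*
$$\frac{f(y_1,\dots,y_i,z_{i+1},\dots,z_d)-f(y_1,\dots,y_{i-1},z_i,\dots,z_d)}{y_i-z_i},$$
*with $(\alpha,\beta,\gamma)=(\sqrt dL/2,\,0,\,-\sqrt dL/2)$. In (i) and (ii), the formulas are extended by continuity.*

(iii) *Let $f=\varphi\circ c$, where $\varphi$ is convex and $M_1$-Lipschitz and the Jacobian $c'$ is $M_2$-Lipschitz. Put $m_z(y)=\varphi(c(z)+c'(z)(y-z))$ and $\rho=M_1M_2$. Then the prox-linear map $\partial m_z(y)$ is a weak DG with $(\alpha,\beta,\gamma)=(\rho/2,\,-\rho/2,\,0)$.*

**Definition 2.3.** A *step* with data $(w,z,h)$, where $h>0$, returns a solution $y$ of
$$\frac{y-w}h\in-\overline\nabla f(y,z).\tag{3}$$
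An *abstract method* knows $x_0$ and the parameters. It chooses the data of each step, and finally its output, as functions of the earlier answers.

As in [14], we take for granted that the requested equations are solvable. Any solution may be returned. Each iteration of the schemes in [14] is one step.

**Table 1.** Orders of the error after $k$ steps (convex case) and of the number of steps per constant-factor reduction (strongly convex case). The last two columns omit factors exponential in $\log^*$.

| Weak DG | [14], convex | [14], strongly convex | Theorem 3.1 | Theorem 3.2 |
|---|---|---|---|---|
| Gonzalez | not covered | $L/\mu$ | $LR^2/k^2$ | $\sqrt{L/\mu}$ |
| Itoh–Abe | not covered | $\sqrt d\,L/\mu$ | $\sqrt d\,LR^2/k^2$ | $d^{1/4}\sqrt{L/\mu}$ |
| prox-linear | not covered | not covered | $\rho R^2/k^2$ | $1+\sqrt{\rho/\mu}$ |

## 3. Convergence rates of the abstract optimization methods

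Throughout this section the weak DG has class $(\Lambda,\Delta)$, and
$$\omega(t)=521^{\,1+\log_q^*t}.$$
The upper bounds are proved in Appendix B and the lower bound in Appendix C.

### 3.1. For the nested accelerated method

**Theorem 3.1 (Convex case).** *For every $k\ge1$ there is a deterministic abstract method with at most $k$ steps whose output satisfies*
$$f(\hat x)-f^\star\le16\,\omega(k)^2\,\frac{\Lambda R^2}{k^2}.$$

**Theorem 3.2 (Strongly convex case).** *Suppose that $f$ is $\mu$-strongly convex, or only that it has quadratic growth with modulus $\mu$. Put $\kappa=\max\{1,\Lambda/\mu\}$. Given $\mu$, there is a deterministic abstract method that works in rounds of at most $12\sqrt\kappa\,\omega(12\sqrt\kappa)$ steps, and whose output after $t\ge1$ rounds satisfies*
$$f(\hat x)-f^\star\le\frac\mu2\,4^{-t}R^2.$$

**Remark 3.3.** If $\beta,\gamma\ge0$, we may replace the parameters by $(\alpha,0,0)$ and take $(\Lambda,\Delta)=(2\alpha,0)$. Then $\omega$ is constant. Setting $y=z$ in (1) shows that the modulus of $f$ is at least $2(\beta+\gamma)$. The orders of complexity in (2) are therefore recovered, and the modulus may be much larger than $2(\beta+\gamma)$.

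The method rests on the fact that $j$ steps give the gradient of a Moreau envelope of $f$ with relative error $2^{-j}$. This accuracy is paid for only once per block of about $\log k$ iterations. The blocks are treated in the same way, recursively. The recursion ends at length $q$, where regularization restores the sign condition.

### 3.2. For arbitrary deterministic methods

**Theorem 3.4 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Fix $k\ge1$ and a class $(\Lambda,\Delta)$, and let $d$ be sufficiently large. For every deterministic abstract method with $k$ steps, there are a differentiable convex $f$ with $R>0$, a single-valued weak DG of this class, and valid answers to the steps, such that*
$$f(\hat x)-f^\star\ge c\,2^{\,c\log_q^*k}\,\frac{\Lambda R^2}{k^2}.$$

The proof chains many copies of a hard function. When $\beta+\gamma<0$, the answers can conceal a tiny slope in one direction shared by all copies. With enough copies, this slope brings the minimizer closer by a constant factor.

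Two devices keep the slope hidden. *Locks* make it slow to inspect a small group of copies accurately. *Side chains* make it slow to inspect many copies at once. The construction increases the number of steps by a bounded number of exponentiations, and it can be iterated.

## 4. Discussions

**Tightness of the theories.** Theorems 3.1 and 3.4 agree up to absolute constants and the base of the exponential. In particular, a deterministic guarantee $O(\Lambda R^2/k^2)$ holds over a family of pairs $(k,q)$ if and only if $\log_q^*k$ is bounded on that family.

The length of a round in Theorem 3.2 is optimal in the same sense when $\Lambda\ge\mu$. Suppose that $k$ steps guarantee error $\mu R^2$ on all $\mu$-strongly convex functions. For convex $f$, apply this method to $f+\frac\mu2\|\cdot-x_0\|^2$ with the weak DG $\overline\nabla f(y,z)+\mu(y-x_0)$. The parameters remain valid, and each step can be rewritten as a step for $\overline\nabla f$. The error in $f$ is at most $\frac32\mu R^2$, so Theorem 3.4 gives
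$$k^2\ge\tfrac23c\,2^{c\log_q^*k}\Lambda/\mu .$$

**Randomized methods.** By Lemma B.1, a step with $h=1/(16\Lambda)$ implements the operation ApproxProx of [3, Definition 1] with $\lambda=16\Lambda$. One such step from $x_0$ is also a valid warm start there. Hence [3, Theorem 1] reaches expected error $\epsilon$ in $O(1+\sqrt{\Lambda R^2/\epsilon})$ expected steps. Theorem 3.4 shows that no deterministic use of ApproxProx can match this, which settles the question in [3, §4.3].

**What the results do not cover.** The constants in Section 3.1 are large. When $\beta+\gamma$ is comparable to $\mu$, the methods of [13, 14] are preferable. So is Nesterov's method when $f$ is $O(\Lambda)$-smooth and exact gradients are available. Theorem 3.4 concerns high dimension and methods that access $f$ only through (3).

## 5. Conclusions and perspectives

Acceleration with a weak DG needs only convexity of the objective and a bound on the size of the parameters. For deterministic methods, violating the sign condition costs a factor $2^{\Theta(\log_q^*k)}$. The optimal base of this exponential remains open, as does the effect of access to function values.

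## References

1. Z. Allen-Zhu, How to make the gradients small stochastically, NeurIPS, 2018.
2. Y. Carmon, J. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184, 2020.
3. Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, RECAPP: Crafting a more efficient Catalyst for convex optimization, arXiv:2206.08627.
4. D. Drusvyatskiy, C. Paquette, Efficiency of minimizing compositions of convex functions and smooth maps, *Math. Program.* 178, 2019.
5. R. Frostig, R. Ge, S. Kakade, A. Sidford, Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization, ICML, 2015.
6. O. Güler, New proximal point algorithms for convex minimization, *SIAM J. Optim.* 2, 1992.
7. J.-B. Hiriart-Urruty, C. Lemaréchal, *Fundamentals of Convex Analysis*, Springer, 2001.
8. G. Lan, Y. Ouyang, Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139.
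9. H. Lin, J. Mairal, Z. Harchaoui, A universal catalyst for first-order optimization, NeurIPS, 2015.
10. R. Monteiro, B. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, *SIAM J. Optim.* 23, 2013.
11. A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
12. M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. Taylor, An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit, arXiv:2605.22929.
13. K. Ushiyama, A $\sqrt2$-accelerated FISTA for composite strongly convex problems, arXiv:2509.09295.
14. K. Ushiyama, S. Sato, T. Matsuo, A new unified framework for designing convex optimization methods with prescribed theoretical convergence estimates: A numerical analysis approach, arXiv preprint, February 2023.
15. A. Vasin, A. Gasnikov, Applying potential theory to lower bounds for gradient methods with a relative error oracle, arXiv:2611.38643.
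16. D. Zhou, M. Sugiyama, Centered weak discrete Riemannian gradients: A unified framework for Riemannian optimization, arXiv:2608.21862.

## Appendix A. Proof of Theorem 2.2

If $\|g-\nabla f(y)\|\le C\|y-z\|$, then convexity gives
$$f(y)-f(x)\le\langle g,y-x\rangle+C\|y-z\|\|y-x\|,$$
so (1) holds with parameters $(C/2,0,-C/2)$.

(i) The numerator of the correction term is a difference of two Taylor remainders at the midpoint, each in $[0,L\|y-z\|^2/8]$. Thus we may take $C=L/2+L/8$.

(ii) By the mean value theorem, the $i$-th component equals $\partial_if$ at a point within distance $\|y-z\|$ of $y$. Thus we may take $C=\sqrt dL$.

(iii) We have $|f(x)-m_z(x)|\le\frac\rho2\|x-z\|^2$. Combining this with $m_z(y)-m_z(x)\le\langle g,y-x\rangle$ gives (1). Also, $f$ and $m_z$ have the same directional derivatives at $z$, so $\partial m_z(z)=\partial f(z)$. ∎

## Appendix B. Proofs of theorems in Section 3.1

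### B.1. Two lemmas

Put $h_0=1/(5\Lambda)$.

**Lemma B.1.** *Let $h\le h_0$, and let $p$ minimize $f_w=f+\|\cdot-w\|^2/(2h)$. Every solution of (3) satisfies*
$$\|y-p\|\le\tfrac12\|z-p\|,\qquad f_w(y)-f_w(p)\le\Lambda\|z-p\|^2.$$

*Proof.* The three quadratic terms in (1) sum to at most $\Lambda(\|z-x\|^2+\|y-x\|^2)$. Take $x=p$ and $g=(w-y)/h$. Since $(w-p)/h\in\partial f(p)$,
$$0\le f(y)-f(p)-\Big\langle\frac{w-p}h,y-p\Big\rangle\le\Lambda\|z-p\|^2-\Big(\frac1h-\Lambda\Big)\|y-p\|^2.$$
This gives the first claim. The middle expression equals $f_w(y)-f_w(p)-\|y-p\|^2/(2h)$, which gives the second. ∎

Let $F(w)=\min_xf_w(x)$ with $h=h_0$. This Moreau envelope is convex and $1/h_0$-smooth, with $\nabla F(w)=(w-p)/h_0$, and it equals $f^\star$ on $X^\star$. Since $F(w)-f^\star\ge\|w-p\|^2/(2h_0)$, the step $(w,w,h_0)$ returns $y$ with
$$f(y)-f^\star\le\tfrac75\,(F(w)-f^\star).\tag{4}$$

Now let $\Phi=F+\frac\nu2\|\cdot-c\|^2$. Start from $z^0=w+h_0\nu(w-c)$, so that $z^0-p=h_0\nabla\Phi(w)$. Let $z^{i+1}$ be the answer to $(w,z^i,h_0)$. After $j$ steps, $\hat g=(z^0-z^j)/h_0$ satisfies
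$$\|\hat g-\nabla\Phi(w)\|\le2^{-j}\|\nabla\Phi(w)\|.\tag{5}$$

The next lemma is the Lyapunov argument of [6, 10, 14] with a perturbed momentum update.

**Lemma B.2.** *Let $\Phi$ be any $\nu$-strongly convex function, with minimizer $x_\Phi$. Let $\lambda>0$ and $n\ge106/\sqrt{\nu\lambda}$, and put $A_k=\lambda k^2/4$ and $a_k=A_{k+1}-A_k$. Starting from $v^0=x^0$, let*
$$z^k=\frac{A_kx^k+a_kv^k}{A_{k+1}},\qquad v^{k+1}=v^k-a_k\hat g^k.$$
*Suppose that for each $k$ there is $g$ with $\|\hat g^k-g\|\le\|g\|/n$ and*
$$\Phi(x^{k+1})-\Phi(x)\le\langle g,z^k-x\rangle-\lambda\|g\|^2\quad\text{for all }x.\tag{6}$$
*Then $\|x^n-x_\Phi\|\le\|x^0-x_\Phi\|/32$.*

*Proof.* Let $E_k=A_k(\Phi(x^k)-\Phi(x_\Phi))+\frac12\|v^k-x_\Phi\|^2$. Let $\tilde E$ be $E_{k+1}$ with $\hat g^k$ replaced by $g$. Add (6) at $x^k$ and at $x_\Phi$, with weights $A_k$ and $a_k$. Since $a_k^2\le\lambda A_{k+1}$, this gives $\tilde E+\frac12a_k^2\|g\|^2\le E_k$. By the triangle and Cauchy–Schwarz inequalities,
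$$\sqrt{E_{k+1}}\le\sqrt{\tilde E}+\frac{a_k\|g\|}{\sqrt2\,n}\le\sqrt{(1+n^{-2})E_k}.$$
Hence $E_n\le eE_0$. Strong convexity yields $\|x^n-x_\Phi\|^2\le\frac{4e}{\nu\lambda n^2}\|x^0-x_\Phi\|^2$. ∎

### B.2. The nested method

Put $\nu_j=4^{-j}/h_0$. A *$j$-solver* is a deterministic procedure that, given $c$ and $x$, returns $y$ with
$$\|\nabla\Phi(y)\|\le\frac{\nu_j}8\|x-x_\Phi\|,\qquad\Phi=F+\frac{\nu_j}2\|\cdot-c\|^2.$$
By strong convexity, it also achieves $\|y-x_\Phi\|\le\frac18\|x-x_\Phi\|$. Let $T_j$ be the least number of steps of a $j$-solver. The following proof is constructive.

**Lemma B.3.** $T_j+1\le2^j\omega(2^j)$.

*Proof.* For $j=0$, the function $\Phi$ is $\nu_0$-strongly convex and $2\nu_0$-smooth. A gradient step of size $2/(3\nu_0)$ with relative error $1/8$ contracts the distance to $x_\Phi$ by $\frac13+\frac16=\frac12$. Four such iterations suffice, so $T_0\le12$ by (5).

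Let $j\ge1$, and suppose that we have found $\bar x$ with
$$\|\bar x-x_\Phi\|\le\|x-x_\Phi\|/32.\tag{7}$$
Run a $(j-1)$-solver from $\bar x$ on $\Phi+\frac{3\nu_j}2\|\cdot-\bar x\|^2$, which has the required form up to a constant. The distance $r$ from $\bar x$ to its minimizer is at most $\|\bar x-x_\Phi\|$. The output therefore satisfies
$$\|\nabla\Phi(y)\|\le\tfrac{4\nu_j}8r+3\nu_j\cdot\tfrac98r\le\tfrac{\nu_j}8\|x-x_\Phi\|.$$
So $T_j$ is at most $T_{j-1}$ plus the cost of (7). We achieve (7) in two ways.

*Directly, when $2^j\le q$.* Put $H=h_0+1/\nu_j$ and $\tilde f=f+\|\cdot-c\|^2/(2H)$. The similarity $p\mapsto p+(h_0/H)(c-p)$ maps the minimizer of $\tilde f$ to $x_\Phi$. It thus suffices to achieve (7) for $\tilde f$.

For $g\in\overline\nabla f(y,z)$, let $\tilde g=g+2\beta(y-z)+(y-c)/H$. Expanding $\|z-x\|^2$ around $y$ in (1) gives
$$\tilde f(y)-\tilde f(x)\le\langle\tilde g,y-x\rangle+(\alpha-\beta)\|y-z\|^2-\Big(\beta+\gamma+\frac1{2H}\Big)\|y-x\|^2.$$
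Here $\alpha-\beta\le\Lambda$, and $1/(2H)\ge4^{-j}\Lambda\ge\Delta$. The equation $y=z-h_0\tilde g$ is one step, because $1+2\beta h_0+h_0/H>0$. Its solution satisfies (6) for $\tilde f$ with $\lambda=4h_0/5$, and $\tilde g$ is known exactly. Lemma B.2 applies with $\nu=1/H$ and $n=2^{j+8}$. Summing these costs,
$$T_j\le512\cdot2^j\qquad(2^j\le q).\tag{8}$$

*With an $i$-solver, $i<j$.* Given $z$, run the $i$-solver from $z$ on $\Phi+\frac\rho2\|\cdot-z\|^2$, where $\rho=\nu_i-\nu_j\ge\frac34\nu_i$. Let $y$ be the output and $g=\nabla\Phi(y)$. The distance from $z$ to the minimizer is at most $\frac87\|y-z\|$, so
$$\|g+\rho(y-z)\|\le\tfrac{\nu_i}7\|y-z\|\le\rho\|y-z\|.$$
Squaring gives $\langle g,z-y\rangle\ge\|g\|^2/(2\nu_i)$. By convexity, (6) holds with $\lambda=1/(2\nu_i)$. Apply Lemma B.2 with $n=2^{j-i+8}$, computing $\hat g$ by (5). This achieves (7) in at most $2^{j-i+8}(T_i+j+8)$ steps. Summing over the indices from $i+1$ to $j$,
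$$T_j\le T_i+2^{j-i+9}(T_i+j+8).$$

Take $i=\lfloor\log_2j\rfloor$, so that $(j+8)2^{-i}\le9$. With $t_j=2^{-j}T_j$, we obtain $t_j+9\le513\,(t_i+9)$. If $2^j>q$, then $\log_q^*2^i\le\log_q^*2^j-1$. Induction from (8) gives $t_j+9\le\omega(2^j)$. ∎

### B.3. Proof of Theorems 3.1 and 3.2

Run the $j$-solver with $c=x=x_0$, and call its output $w$. Since $\|x_0-x_\Phi\|\le R$,
$$F(w)\le\Phi(w)\le\min\Phi+\frac{\|\nabla\Phi(w)\|^2}{2\nu_j}\le f^\star+\frac{65}{128}\nu_jR^2.$$
By (4), a total of at most $2^j\omega(2^j)$ steps yields
$$f(\hat x)-f^\star\le4\cdot4^{-j}\Lambda R^2.\tag{9}$$

For Theorem 3.1, take the largest $j\ge0$ with $2^j\omega(k)\le k$. Then $2^j>k/(2\omega(k))$, and (9) gives the claim. If there is no such $j$, one step from $x_0$ has error at most $\frac72\Lambda R^2$ by (4), which suffices.

For Theorem 3.2, take the least $j$ with $4^j\ge32\kappa$, so that $2^j\le12\sqrt\kappa$. By (9) the error is at most $\mu R^2/8$. Quadratic growth gives $\operatorname{dist}(\hat x,X^\star)\le R/2$. Restart from $\hat x$ and repeat. ∎

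## Appendix C. Proof of Theorem 3.4

### C.1. Resistors

We first isolate the properties of a hard function that survive composition. Inequalities between vectors are coordinatewise.

**Definition C.1.** Let $n\ge1$ be an integer, $D,E\ge1$ and $0<\varepsilon\le1$. An *$(n,D,E)$-resistor with tolerance $\varepsilon$* is an interactive procedure that owns finitely many coordinates. It *displays* a real-valued, convex, nondecreasing function $V$ of these coordinates.

It receives *calls* $(y,z,g,\pi,\tau)$ and may change $V$ after each call. An owned coordinate is *fresh* if $g$ has vanished there in all earlier calls. A call must have $y\le0$ on the owned coordinates, and must satisfy
$$g\in\partial V(y),\qquad\varepsilon\le\tau\le1,\qquad0<\pi\le\tau^2,$$
$$z_a=0\quad\text{and}\quad y_a=-\pi g_a\qquad\text{for each fresh coordinate }a.$$
The vectors $y,z$ may have further coordinates, which count in $\|y-z\|$. We call $\tau$ the *charge*. Calls are accepted while the earlier charges sum to less than $n$. During this time, $-D\le V(x)\le0$ must hold for all $x\le0$.

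The resistor can be *closed* after any call. It then names a finite maximum $U$ of affine functions of its coordinates, and a vector $v\ge0$ on them with $\|v\|^2\le E$, such that:

- **(R1)** Every affine piece $\ell$ of $U$ has $\nabla\ell\ge0$ and $\langle\nabla\ell,v\rangle\ge1$.
- **(R2)** For each $V$ it has displayed, $U(x)\le V(x)$ whenever $x\le0$ vanishes on the coordinates that were fresh at that time.
- **(R3)** For each call, $U(y)\le V(y)+\varepsilon\|y-z\|^2$. Moreover, some affine $\ell\le U$ has $\ell(y)=V(y)$ and $\|\nabla\ell-g\|\le\varepsilon\|y-z\|$.

Property (R1) extends to every affine minorant of $U$, whose gradient lies in the convex hull of the gradients of the pieces. By (R1) and (R2), $U(x)\le U(0)\le0$ for $x\le0$.

A resistor will force an error of order $R^2/(DE)$ after $n$ steps. Our aim is therefore to make $DE/n^2$ small.

**Lemma C.2.** *For all $n$ and $\varepsilon$ there is an $(n,4n,2n)$-resistor with tolerance $\varepsilon$. It satisfies (R3) with both errors equal to zero.*

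*Proof.* Define the convex nondecreasing function
$$\psi(t)=\max\Big\{-2,\ \max_{\varepsilon\le\sigma\le1}\big(t\sigma^{-1/2}-\sigma/2\big)\Big\}.$$
It has $\psi(0)<0$ and is differentiable on $[-1,0]$. For $\tau\in[\varepsilon,1]$, its value at $-\tau^{3/2}$ is $-3\tau/2$ and its derivative there is $\tau^{-1/2}$.

Let $t_j$ be the total charge before call $j$. Before this call, display the maximum of $\psi(x_j)-2t_j$ and the tangents stored so far. After the call, store the tangent of $\psi(x_j)-2t_j$ at $x_j=y_j$, and set $v_j=\sqrt\tau$. On closing, let $U$ be the maximum of the stored tangents. The bounds on $V$ and $\|v\|^2$ and property (R2) follow directly.

In call $j$ we have $y_j\ge-\tau^{3/2}$. Otherwise $g_j\le\tau^{-1/2}$, and then $|y_j|=\pi g_j\le\tau^{3/2}$, a contradiction. So the stored tangent has slope at least $\tau^{-1/2}$, which proves (R1). Also $V(y)\ge-2t_j-3\tau/2$, while all later tangents are at most $-2t_j-2\tau$ at $y$. Hence $U(y)=V(y)$ and $g\in\partial U(y)$, which proves (R3). ∎

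### C.2. Locks

Fix an integer $K\ge1$ and $s,\varepsilon'\in(0,1]$. Put
$$M=\sqrt K,\qquad r_1=\frac sM,\qquad r_{j+1}=\frac{\varepsilon'r_j^2}{4M},\qquad\delta=\frac{\varepsilon'r_K}2.$$
A *lock* owns coordinates $x_1,\dots,x_K$ and receives calls as above. Before call $j$ it displays
$$V=\max\{0,\ M(x_1+r_1),\dots,M(x_j+r_j)\},$$
which lies in $[0,s]$ for $x\le0$. After $K$ calls it is closed and called *exhausted*, and $U$ is its last display. If it is closed earlier, then
$$U=\max\{\delta x_\circ,\ M(x_1+r_1),\dots,M(x_K+r_K)\},$$
where $x_\circ$ is an additional *hidden coordinate*.

**Lemma C.3.** *At points with $x_\circ=0$, a lock satisfies (R2) and (R3) with tolerance $\varepsilon'$.*

*Proof.* Before call $j$, the coordinates $x_j,\dots,x_K$ are fresh. Since the $r_i$ decrease, (R2) holds.

In call $j$ we have $z_j=0$, and $y_i=0$ for $i>j$. If $y_j>-r_j/2$, then $V(y)>Mr_{j+1}>0$. Thus $U=V$ near $y$, and (R3) holds without error.

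Otherwise $\|y-z\|\ge r_j/2$, so $U(y)-V(y)\le Mr_{j+1}\le\varepsilon'\|y-z\|^2$. Write the supporting affine function of $V$ with slope $g$ as a convex combination of active pieces. If the lock is not exhausted on closing, replace the piece $0$ by $\delta x_\circ$. This gives $\ell\le U$ and changes the slope by at most $\delta\le\varepsilon'\|y-z\|$. ∎

### C.3. Cells of probability vectors

Let $m\ge B_0\ge1$ be integers. Identify a probability vector $(p_1,\dots,p_m)$ with the vector $P$ of partial sums $P_i=p_1+\dots+p_i$. Define its median and its spread by
$$\operatorname{med}P=\min\{i:P_i\ge\tfrac12\},\qquad S(P)=\sum_{i=1}^m\big(2-|8P_i-4|\big)_+^2 .$$
Each index with $|P_i-\frac12|\le\frac18$ contributes at least $1$ to $S(P)$. We have
$$\big|\sqrt{S(P)}-\sqrt{S(Q)}\big|\le8\|P-Q\|,\tag{10}$$
$$|\operatorname{med}P-\operatorname{med}Q|\le S(Q)+64\|P-Q\|^2,\tag{11}$$
$$\sum_{i:\,|i-\operatorname{med}P|\le S(P)}p_i\ge\tfrac14.\tag{12}$$

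Inequality (10) is the triangle inequality. For (11), take $i$ at least the smaller median and less than the larger one. Then $P_i$ and $Q_i$ lie on opposite sides of $\frac12$, so $|Q_i-\frac12|\le\frac18$ or $|P_i-Q_i|\ge\frac18$. For (12), let $i_1$ and $i_2$ be the first indices with $P_i\ge\frac38$ and $P_i>\frac58$, respectively. The interval $[i_1,i_2]$ contains the median, has length at most $S(P)$, and has mass above $\frac14$.

The *scale* of $P$ is the least $B\in\{B_0,2B_0,4B_0,\dots\}$ with $S(P)\le B$. A *cell* $c$ is a nonempty set consisting of all $P$ with a given scale $B_c$ and a given value $j=\lfloor\operatorname{med}P/B_c\rfloor$. Attach to it the index set
$$I_c=\{i:|i-jB_c|\le5B_c\},\qquad|I_c|\le11B_c.$$
Since $S\le4m$, all scales are at most $8m$. There are at most $m/B+1\le9m/B$ cells of scale $B$. In particular, at most $2m$ cells have scale $B_0$, and at most $9m/B_0$ have a larger scale.

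**Lemma C.4.** *Let $\eta=10^{-6}$ and $\xi>0$. Suppose that $a_1,\dots,a_m\le0$, that $a_{i_0}\ge-1$, and that $0\le u_c\le\eta\xi B_c$ for every cell. Call a pair $(P,c)$ active if it maximizes*
$$J(P,c)=\sum_ip_i\big(a_i-(1+3\xi)i\big)+\xi\sum_iP_i(1-P_i)-\xi\inf_{Q\in c}\|P-Q\|_1+u_c$$
*over all probability vectors and all cells. Then:*

(i) *Every active pair has $p_i=0$ for $i>i_0$.*

(ii) *Every active pair has $\sum_{i\in I_c}p_i\ge\frac14$.*

(iii) *At most $14$ cells occur in active pairs.*

(iv) *If some active pair has $p_{i_0}\ge\frac34$, then every cell in an active pair has $B_c=B_0$ and $i_0\in I_c$.*

*Proof.* (i) Move the mass $p_i$ from $i>i_0$ to $i_0$. The first sum gains at least $3\xi p_i(i-i_0)$. The vector $P$ changes by $p_i(i-i_0)$ in the $\ell^1$ norm, so the other terms lose at most $2\xi p_i(i-i_0)$.

(ii) Compare an active pair $(P,c)$ with the pair formed by $P$ and its own cell. This gives $\inf_{Q\in c}\|P-Q\|_1\le\eta B_c$. Choose $Q\in c$ with
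$$\|P-Q\|^2\le\|P-Q\|_1\le2\eta B_c.$$
By (10) and (11), $S(P)\le2B_c$ and $|\operatorname{med}P-\operatorname{med}Q|\le2B_c$. Now apply (12).

(iii) Let $(P,c)$ be an active pair whose cell has the largest scale $B$, and let $(P',c')$ be any active pair. Choose $Q$ and $Q'$ as in (ii). At $(P+P')/2$ with its own cell, the value of $J$ is at least
$$\max J+\tfrac\xi4\|P-P'\|^2-\eta\xi B.$$
Hence $\|P-P'\|^2\le4\eta B$, and both $P'$ and $Q'$ lie within distance $5\sqrt{\eta B}$ of $Q$. By (11), their medians are within $2B$ of $\operatorname{med}Q$.

If $B>B_0$, then $S(Q)>B/2$, and (10) gives $S(P'),S(Q')>B/4$. So in all cases $c'$ has scale $B$ or $B/2$. The bound on the medians leaves at most $5+9$ cells.

(iv) If $p'_{i_0}\ge\frac34$, then $S(P')=0$ and $\operatorname{med}P'=i_0$. The proof of (iii) forces $B=B_0$. Every active pair can therefore play the role of $(P,c)$, and $|i_0-\operatorname{med}Q|\le2B_0$ gives $i_0\in I_c$. ∎

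### C.4. Amplification

**Lemma C.5.** *There are absolute constants $\theta,s\in(0,\frac18]$ and $C\ge1$ with the following property. Let $0<\varepsilon\le1$, and suppose that an $(n,D,E)$-resistor with tolerance $\varepsilon'=\sqrt s\,\varepsilon$ exists. Then for every integer $m\ge2^{2^{Cn/\varepsilon}}$ there is an*
$$\big(mn,\ (1+\theta/2)mD,\ (1-\theta)mE\big)\text{-resistor with tolerance }\varepsilon.$$

*Proof.* Put $\xi=\theta/12$ and $s=\eta\xi/2$. The ratio $C_0=\theta/s=24/\eta$ does not depend on $\theta$. We can therefore fix $\theta\le\frac18$ so small that
$$2464\,\theta+14\,C_0^2\sqrt s\le\tfrac1{16}.\tag{13}$$
Let $B_0=\lceil36C_0^2/\theta\rceil$ and $K=\lceil23nB_0/\varepsilon\rceil$, and use locks with parameters $K,s,\varepsilon'$.

The recursion for $r_j$ gives $r_K\ge(s\varepsilon'/(4K))^{2^{K-1}}$, so $\log\log(1/\delta)=O(n/\varepsilon)$. For a suitable $C$, the hypothesis on $m$ thus implies
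$$m\ge B_0\ge1/\xi,\qquad m\ge4(2+\delta^{-2})/\theta.\tag{14}$$

**Construction.** The new resistor consists of the following *parts*, on disjoint coordinates.

- There are $m$ *main copies* of the given resistor, displaying $V_1,\dots,V_m$.
- Each cell $c$ of scale $B_0$ has a lock, whose display we denote by $\Psi_c$. These locks share one hidden coordinate $x_\circ$, which the new resistor also owns.
- Each cell $c$ of larger scale has $B_c$ *side copies* of the given resistor, displaying $V_{c,t}$. For such a cell,
$$\Psi_c=s\max\Big\{0,\ \max_{1\le t\le B_c}\big(V_{c,t}+2D(B_c+1-t)\big)\Big\}.$$

A copy is closed as soon as its charges sum to at least $n$, and a lock after $K$ calls. A closed part displays its function $U$ from then on. A cell is *exhausted* once its lock, or all its side copies, have been closed in this way.

For $x\le0$ we have $0\le\Psi_c\le\eta\xi DB_c$. Inside $\Psi_c$, the term of the first open side copy strictly exceeds $0$ and all later terms.

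With $a_i=V_i/D$ and $u_c=\Psi_c/D$, the new resistor displays
$$V=D\max_{P,c}J(P,c)-2\xi mD.$$
This function is convex and nondecreasing.

Each call will pass at most its own charge to the main copies. So while the total charge is below $mn$, some main copy is open. Let $i_0$ be the first one. For $x\le0$ we have $J\le\xi m/4+8\eta\xi m$, whence $V\le0$. Taking the point mass at $i_0$ with its own cell gives
$$V\ge-D-(1+5\xi)mD\ge-(1+\theta/2)mD.$$

**Calls.** Write $V=\Gamma((V_b)_b)$, where $b$ runs over the parts. Here $\Gamma$ is the maximum of a compact family of nondecreasing affine functions. By the chain rule and the maximum rule for subdifferentials [7, §D.4], a call satisfies
$$g=\sum_b\lambda_bg_b,\qquad g_b\in\partial V_b(y),\qquad\lambda\in\partial\Gamma\big((V_b(y))_b\big),$$
and $\lambda$ is a convex combination of coefficient vectors of active pairs.

The coefficient vector of $(P,c)$ has entry $p_i$ on main copy $i$. It also has entry $1$ on the lock of $c$, or entry $s$ on one side copy attaining the maximum in $\Psi_c$. This last entry can be absent only if $c$ is exhausted. In particular, $\sum_b\lambda_b\le2$.

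By Lemma C.4(i), the only open main copy that can have $\lambda_b>0$ is $i_0$. Say that the call has *type A* if $\lambda_{i_0}\ge\frac34$, and *type B* otherwise. Pass the call $(y,z,g_b,\pi\lambda_b,\tau_b)$ to each open part with $\lambda_b>0$, where
$$\tau_b=\begin{cases}\tau&\text{for a lock, and for copy }i_0\text{ in type A},\\ \frac78\tau&\text{for copy }i_0\text{ in type B},\\ \sqrt s\,\tau&\text{for a side copy}.\end{cases}$$

These calls are valid. Indeed, $\varepsilon'\le\tau_b\le1$ and $\pi\lambda_b\le\tau_b^2$, and a coordinate that is fresh for an open part is fresh for the whole. For the same reason, $y$ vanishes on the fresh coordinates of each open part that is not called. No display involves $x_\circ$, so it stays fresh and $y_\circ=0$.

**Closing, and properties (R2) and (R3).** Close all remaining parts that have been called. This does not change which cells count as exhausted. Write $U_b$ and $v_b$ for the data named by part $b$.

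For each past call, define
$$\ell=V(y)+\sum_{b:\,\lambda_b>0}\lambda_b\big(\ell_b-V_b(y)\big).$$
Here $\ell_b$ is given by (R3) for part $b$. If that part was already closed at the time of the call, $\ell_b$ is the supporting function of $U_b$ at $y$ with slope $g_b$. Let $U$ be the maximum of these functions $\ell$.

Clearly $\ell(y)=V(y)$ and $\|\nabla\ell-g\|\le2\varepsilon'\|y-z\|$. If $\tilde V=\Gamma((\tilde V_b)_b)$ is the display at any time, the subgradient inequality for $\Gamma$ gives
$$\ell(x)\le\tilde V(x)+\sum_{b:\,\lambda_b>0}\lambda_b\big(U_b(x)-\tilde V_b(x)\big).$$
At a point $x$ as in (R2), every difference on the right is nonpositive. If $(\tilde y,\tilde z)$ belongs to a call made at that time, every difference at $x=\tilde y$ is at most $\varepsilon'\|\tilde y-\tilde z\|^2$. This follows from (R3) for the parts then called, and from (R2) for the other open parts. Since $2\varepsilon'\le\varepsilon$, both (R2) and (R3) hold.

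**Exhausted cells.** Let $nT$ be the total charge of the type B calls. We claim that each exhausted cell $c$ was active in type B calls of total charge at least $nB_c$.

If $B_c>B_0$, the cell is active only in type B calls, by Lemma C.4(iv). Each call reaches at most one of its side copies, and each side copy received charge at least $n$. This proves the claim for such cells.

If $B_c=B_0$, its lock received charge at least $K\varepsilon\ge23nB_0$. By Lemma C.4(iv), each type A call to this lock passes its full charge to a main copy with index in $I_c$. A main copy receives less than $2n$ in total. So type A calls account for at most $22nB_0$, and the claim follows.

Call an index *marked* if it lies in $I_c$ for some exhausted cell $c$. By the claim and Lemma C.4(iii),
$$\#\{\text{marked indices}\}\le11\sum_{c\text{ exhausted}}B_c\le154\,T.\tag{15}$$

**The vector $v$ and property (R1).** Let $v$ equal

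- $(1+3\theta)v_b$ on marked main copies, and $(1-\theta)v_b$ on the other main copies;
- $C_0v_b$ on side copies;
- $\theta/M$ on each coordinate owned by a lock, and $\theta/\delta$ on $x_\circ$.

On copies that were never called, put $v=0$.

All $\nabla\ell_b$ are nonnegative. Since $\langle\nabla\ell,v\rangle=\sum_b\lambda_b\langle\nabla\ell_b,v\rangle$, it suffices to bound this sum for the coefficient vector of each active pair $(P,c)$ used in $\lambda$.

If $c$ is not exhausted, the main copies contribute at least $1-\theta$. The lock or side copy of $c$ contributes at least $\theta$, because $sC_0=\theta$. If $c$ is exhausted, the marked indices carry mass at least $\frac14$ by Lemma C.4(ii). The main copies alone then contribute at least $1-\theta+4\theta/4=1$. This proves (R1).

**The norm of $v$.** The total charge is less than $(m+1)n$. Type B calls pass at most $\frac78$ of their charge to the main copies. So at most $m+2-T/8$ main copies were called.

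Each marked main copy adds at most $((1+3\theta)^2-(1-\theta)^2)E\le16\theta E$ to $\|v\|^2$ beyond the unmarked cost. The side copies received total charge at most $14\sqrt s\,nT$, so at most $9m/B_0+14\sqrt s\,T$ of them were called. The coordinates owned by locks contribute at most $2\theta^2m$. Using (15) and $E\ge1$,
$$\frac{\|v\|^2}E\le(1-\theta)^2\Big(m+2-\frac T8\Big)+2464\,\theta T+C_0^2\Big(\frac{9m}{B_0}+14\sqrt s\,T\Big)+2\theta^2m+\delta^{-2}.$$
The coefficient of $T$ is negative by (13). Both $9C_0^2/B_0$ and $2\theta^2$ are at most $\theta/4$. Therefore, by (14),
$$\frac{\|v\|^2}E\le\Big(1-\frac{5\theta}4\Big)m+2+\delta^{-2}\le(1-\theta)m.\qquad∎$$

### C.5. Completion of the proof

**Iterating the amplification.** Let $q<\infty$ and $l\ge1$. Start from Lemma C.2 with $n_0=1$ and tolerance $s^{l/2}/q$. Apply Lemma C.5 $l$ times, with multipliers $m_i=\lceil2^{2^{An_i}}\rceil$, where $A=Cs^{-l/2}q$ and $n_{i+1}=m_in_i$. Each application multiplies $DE/n^2$ by at most $1-\theta/2$.

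The numbers $N_i=An_i$ satisfy $N_{i+1}\le2^{2^{2^{N_i}}}$, and $N_0\le C_1^lq$ for an absolute constant $C_1$. On $[1,\infty)$, multiplication by $C_1$ is dominated by a bounded number of exponentiations. Hence $\log_q^*n_l\le C_2l$ for an absolute constant $C_2$.

Choose the largest $l\ge1$ with $C_2l<\log_q^*k$. Then $n_l<k$, and we may increase the last multiplier to $\lceil k/n_{l-1}\rceil$. If there is no such $l$, put $l=0$ and use Lemma C.2 with $n=k$. This includes the case $q=\infty$, since that lemma has no error in (R3).

In all cases we obtain an $(n,D,E)$-resistor that satisfies (R3) with the factor $1/q$, and for which
$$k\le n\le2k,\qquad D\ge n,\qquad DE\le32(1-\theta/2)^lk^2,\qquad l\ge\frac{\log_q^*k}{C_2}-1.\tag{16}$$

**Answering the steps.** By translation and scaling, assume that $x_0=0$ and $\Lambda=7$. Add coordinates $x'_1,\dots,x'_k$ and $x''$ to those of the resistor. For now, suppose that the data $w_j,z_j$ of step $j$ vanish on the fresh coordinates, on $x'_j,\dots,x'_k$ and on $x''$. Suppose also that the output $\hat x$ vanishes on $x''$.

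In step $j$, put
$$\pi_j=\frac{h_j}{1+h_j},\qquad\bar w_j=\frac{w_j+h_jz_j}{1+h_j},\qquad t_1=1,\qquad t_{j+1}=\frac{(\pi_jt_j)^2}2.$$
Answer with the minimizer $y_j$ of
$$V(x)+\sum_{i\le j}t_i(x'_i+1)_++\frac{\|x-\bar w_j\|^2}{2\pi_j},$$
subject to $x\le0$ on the coordinates of the resistor. The optimality condition reads
$$\bar g_j:=\frac{\bar w_j-y_j}{\pi_j}=g_j+\sigma_j+g'_j.$$
Here $g_j\in\partial V(y_j)$, the vector $g'_j$ is a subgradient of the sum, and the multiplier $\sigma_j\ge0$ satisfies $\langle\sigma_j,y_j\rangle=0$.

The multiplier vanishes on fresh coordinates. Indeed, a positive entry there would force $y_j$, and hence $g_j+\sigma_j$, to vanish in that coordinate, although $g_j\ge0$. So $(y_j,z_j,g_j,\pi_j,1)$ is a valid call, and we pass it to the resistor.

The coordinate $x'_j$ shows that $\|y_j-z_j\|\ge\pi_jt_j>0$ and that the points $y_j$ are distinct. Consequently $\sum_{i>j}t_i\le2t_{j+1}\le\|y_j-z_j\|^2$.

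**The objective function.** After $k$ steps, close the resistor and take the functions $\ell_j$ from (R3). Define
$$f_0(x)=\max\Big\{-2D,\ x''-D,\ \max_j\big(\ell_j(x)+\langle\sigma_j,x\rangle\big)\Big\}+\sum_{i\le k}t_i(x'_i+1)_+ .$$
Let $V$ be the display in step $j$. At $y_j$, the maximum above is at most $V(y_j)+\|y_j-z_j\|^2$, while its $j$-th affine piece equals $V(y_j)$. Hence, for all $x$,
$$f_0(y_j)-f_0(x)\le\langle\bar g_j,y_j-x\rangle+2\|y_j-z_j\|^2+q^{-1}\|y_j-z_j\|\|y_j-x\|.\tag{17}$$

Consider the point with resistor coordinates $-2Dv$, with $x''=-D$, and with all $x'_i=-1$. By (R1) and $U(0)\le0$, the function $f_0$ attains its minimum $-2D$ there. Thus
$$R^2\le4D^2E+D^2+k\le6D^2E.$$
On the other hand, $f_0(0)\ge-D$ and $f_0(\hat x)\ge-D$.

Let $f$ be a Moreau envelope of the Lipschitz function $f_0$, with parameter so small that
$$0\le f_0-f\le\min\big\{D/2,\ \min_j\|y_j-z_j\|^2\big\}.$$
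Then $f$ is convex and differentiable, and it has the same minimum and minimizers as $f_0$. It satisfies (17) with $3$ in place of $2$.

Define
$$\overline\nabla f(y_j,z_j)=\bar g_j+y_j-z_j=\frac{w_j-y_j}{h_j},$$
and $\overline\nabla f(y,z)=\nabla f(y)+y-z$ at all other pairs. Each answer then solves (3). Use the identity
$$2\langle y-z,y-x\rangle=\|y-z\|^2+\|y-x\|^2-\|z-x\|^2$$
and apply the AM–GM inequality to the last term of (17). This gives (1) with
$$(\alpha,\beta,\gamma)=\Big(3,\ -\frac12,\ \frac12-\frac1{2q^2}\Big).$$
These parameters can be announced in advance, and they belong to the class $(7,7/q^2)=(\Lambda,\Delta)$. By (16),
$$\frac{f(\hat x)-f^\star}{R^2}\ge\frac1{12DE}\ge\frac{(1-\theta/2)^{-l}}{384\,k^2},$$
which is the required bound.

**Removing the assumption on the data.** We use the standard resisting rotation [11, 2]. Let $d$ exceed the total number of coordinates by at least $2k+1$. Realize the coordinates as inner products with orthonormal vectors of $\mathbb R^d$, chosen as late as possible.

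In step $j$, compute the entries of $\bar g_j$ with all unassigned coordinates of $w_j$ and $z_j$ set to zero. Give each unassigned coordinate on which $\bar g_j$ is nonzero a unit vector orthogonal to all earlier choices and to all $w_i,z_i$ with $i\le j$. The answer $y_j=\bar w_j-\pi_j\bar g_j$ is then determined. At the end, choose the remaining vectors orthogonal to all the data and to $\hat x$.

Fresh coordinates are always unassigned, so the assumption made above holds. Since the method is deterministic, it produces the same data and the same output on the resulting instance. ∎
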